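# Cache-Aided Linear Computation with Local Requests and Kakeya Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study cache-aided linear computation when each source is told only its own coefficient in the requested linear combination, possibly together with a short hint. Each of $N$ sources holds a file over $\mathbb F_q$ and a cache of normalized size $M$, and decoding must be error-free. Suppose that $q$ is fixed, $M\ge 1/N$, $M\to0$, and the hints have $o(1/M)$ bits. We show that the optimal rate over all codes is $(\kappa_q+o(1))N$, where $\kappa_q$ is the growth exponent of the smallest Kakeya sets in $\mathbb F_q^d$ as $d\to\infty$. In this regime a source saves between $1-1/q$ and $\log_2(2-1/q)$ bits per file symbol, and the lower figure comes from caching sums of squares. Linear codes save only $(\log_2q)/q$ bits, so they are strictly suboptimal for every $q\ge3$. For prime $q$, $M=T/N$ with $T\le1$, and hints of $o(N)$ bits, we characterize the limiting memory–rate tradeoff by a two-parameter version of $\kappa_q$. For binary files without hints, we find the exact tradeoff for all $N\ge2$ and all $M$.

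## I. Introduction

Suppose that $N$ sources each hold a file over a finite field, and a receiver wants a linear combination of the files. The sources can reduce the download by storing information about one another's files in advance. Cai, Zhang, Guo, and Yeung [1] formulated this problem as cache-aided linear computation. In their model, every source is given the whole coefficient vector. This is demanding in a large network: each source must receive $N$ coefficients, must be ready to run one of $q^N$ encoders, and learns the weight given to every other source. Without caches, a source needs only its own coefficient. We ask what caches can achieve when a source knows only that coefficient, or little more.

Coded caching was introduced for file retrieval in [2] and extended to linear function retrieval in [3], with caches at the receivers. For caches at the sources, [1] gives a converse over every field and a binary scheme called parity-aided placement (PAP). The two meet for $M\le1/(2N-1)$ and for $M\ge(N-1)/N$. The gain of PAP at small cache sizes rests on the fact that $\mathbb F_2$ has a single nonzero element. Distributed linear computation from given linear observations is studied in [4], and nonlinear schemes are known to help in repairing Reed–Solomon codes over prime fields [5].

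A Kakeya set in $\mathbb F_q^d$ contains a line in every direction. Small Kakeya sets can be built from squares [6]–[8], and lower bounds on their size come from the polynomial method [9], [10]. Entropy versions of these bounds appear in work on randomness mergers [11] and on the arithmetic Kakeya conjecture [12]. To our knowledge, Kakeya sets have not previously been linked to caching.

We let each source see its own coefficient and a hint taking one of $B$ values, and we write $R(\mathbb F_q,N,M,B)$ for the optimal worst-case rate. Let $q^{(\kappa_q+o(1))d}$ be the size of a smallest Kakeya set in $\mathbb F_q^d$. Our main result is that, for fixed $q$,
$$
\frac{R(\mathbb F_q,N,M,B)}{N}\to\kappa_q\qquad\text{if } M\ge\frac1N \text{ and } M\ln(2B)\to0. \tag{1}
$$
The construction turns a Kakeya set into a cached parity, and the converse extracts a Kakeya set from an arbitrary code. For linear codes the limit is $1-1/q$, which exceeds $\kappa_q$ whenever $q\ge3$. The statement fails if $M\ln(2B)$ is only assumed bounded. We do not determine $\kappa_q$ for $q\ge3$, but the bounds below fix the saving to within $0.28/q$ bits per symbol.

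For prime $q$, we also characterize the limit of $R/N$ when $M=T/N$, $0\le T\le1$, and $\log B=o(N)$. For binary files without hints, we prove that for all $N\ge2$ and $M\ge0$,
$$
R(\mathbb F_2,N,M,1)=\max\Big\{N-N(N-1)M,\ \frac{N^2}{2N-1}\Big\}. \tag{2}
$$
The threshold $1/(2N-1)$ of [1] is thus exactly the point at which more cache stops helping sources that know only their own coefficients.

## II. Model of Cache-Aided Linear Computation with Local Requests

Logarithms and entropies are to base $q$ unless another base is shown. We assume $N\ge2$ and write $[N]=\{1,\dots,N\}$. The files $F_1,\dots,F_N$ are independent and uniform on $\mathbb F_q^L$, and $\mathbf F$ denotes their collection. A request is a vector $\alpha\in\mathbb F_q^N$. An *$L$-dimensional code* for the model $(\mathbb F_q,N,M,B)$ has the following parts.

- Source $i$ has a *cache* $Z_i=\varphi_i(\mathbf F)$, where $\varphi_i$ is an arbitrary function with at most $q^{ML}$ values and does not depend on the request.
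- Source $i$ receives a *hint* $c_i(\alpha)$, where $c_i:\mathbb F_q^N\to[B]$ is an arbitrary function.
- Source $i$ sends a *message* $X_i=\phi_{i,\alpha}(F_i,Z_i)$, where the function $\phi_{i,\alpha}$ depends on $\alpha$ only through $(\alpha_i,c_i(\alpha))$.
- The receiver, which knows $\alpha$, has a *decoder* that always recovers $\sum_i\alpha_iF_i$ from $X_1,\dots,X_N$.

As in [1], the cost of a request and the rate of a code $\mathbf C$ are
$$
R_\alpha(\mathbf C)=\frac1L\sum_{i=1}^N\log|\mathrm{Im}\,\phi_{i,\alpha}|,\qquad R(\mathbf C)=\max_{\alpha\in\mathbb F_q^N}R_\alpha(\mathbf C).
$$
The *optimal rate* $R(\mathbb F_q,N,M,B)$ is the infimum of $R(\mathbf C)$ over all codes and all $L$. We write $R_{\rm lin}$ for the infimum over codes whose caching and encoding functions are $\mathbb F_q$-linear.

Taking $B=q^{N-1}$ recovers the model of [1]. Codes with $B=1$ are called *local*.

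## III. Lower Bounds on the Optimal Communication Rate

For a map $g:\mathbb F_q^d\to\mathbb F_q^d$ and $a\in\mathbb F_q$, put
$$
K_a(g)=\{g(x)+ax:\ x\in\mathbb F_q^d\}.
$$
The *Kakeya region* $\mathcal K_q$ is the closure of the set of $(u,v)\in[0,1]^2$ for which some $d$ and $g$ satisfy
$$
|K_0(g)|\le q^{ud},\qquad |K_a(g)|\le q^{vd}\quad\text{for all }a\ne0. \tag{3}
$$
Applying several maps to disjoint blocks of coordinates multiplies these sizes, so $\mathcal K_q$ is convex. Define
$$
\kappa_q=\min\{w:(w,w)\in\mathcal K_q\},\qquad \kappa_q(p)=\min_{(u,v)\in\mathcal K_q}\big(pu+(1-p)v\big),\quad 0\le p\le1.
$$

This $\kappa_q$ is the exponent in (1). Indeed, let $k_q(d)$ be the least size of a Kakeya set in $\mathbb F_q^d$. Products of Kakeya sets are Kakeya sets, so $\frac1d\log k_q(d)$ converges to its infimum. Choosing a base point $g(x)$ for a line in each direction $x$ puts all the $K_a(g)$ inside a given Kakeya set. Conversely, $\bigcup_aK_a(g)^r$ is a Kakeya set in $\mathbb F_q^{rd}$ for every $r$. Hence the limit is $\kappa_q$.

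Given $g$, define its *shifted version* $\tilde g$ on $q$ blocks $(x_s)_{s\in\mathbb F_q}$ by $\tilde g(x)_s=g(x_s)+sx_s$. Then $|K_a(\tilde g)|=\prod_b|K_b(g)|$ for every $a$. Consequently,
$$
u+(q-1)v\ge q\kappa_q\ \text{ on }\mathcal K_q,\qquad\text{and so}\qquad\kappa_q(1/q)=\kappa_q. \tag{4}
$$

Let $\mu_p$ be the distribution on $\mathbb F_q$ with mass $p$ at zero and equal masses elsewhere.

**Lemma 1.** *Let $x,y$ be random vectors in $\mathbb F_q^L$, and let $U$ be a random variable with finite range. For $0\le p\le1$,*
$$
\sum_{a\in\mathbb F_q}\mu_p(a)\,H(y+ax\mid U)\ge\kappa_q(p)\,H(x\mid U).
$$

This is a weighted form of the reduction of Green and Ruzsa [12, Sec. 6]. Appendix A proves it by their method.

For $0\le s<N$, put
$$
\epsilon_s=\sqrt{\frac{s\ln B}{2(N-s)}}.
$$

**Theorem 1.** *For every $q,N,M,B$ and every $n\in[N]$,*
$$
R(\mathbb F_q,N,M,B)\ge N\Big(\kappa_q-\frac{NM}{n}-\epsilon_{n-1}\Big).
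$$
*The same bound holds for $R_{\rm lin}$ with $1-1/q$ in place of $\kappa_q$.*

*Proof.* See Appendix B. ∎

The next bound is stronger when the total cache is less than one file. For $0\le T\le1$, define
$$
\rho_q(T)=\min_{(u,v)\in\mathcal K_q}\max\{Tu,\ 1-T+Tv\}.
$$

**Theorem 2.** *Fix a prime $q$ and $0\le T\le1$. If $\log B=o(N)$, then*
$$
\liminf_{N\to\infty}\frac1NR(\mathbb F_q,N,T/N,B)\ge\rho_q(T).
$$

*Proof.* See Appendix C. ∎

**Theorem 3.** *For every $M$, we have $R(\mathbb F_2,N,M,1)\ge N^2/(2N-1)$.*

*Proof.* In a local binary code, source $i$ has two messages $X_{i,0}$ and $X_{i,1}$. Let $\ell_{i,a}$ be the logarithm of the number of values of $X_{i,a}$. Fix $k\in[N]$. The $2N-1$ messages other than $X_{k,0}$ answer every request with $\alpha_k=1$. These requests span $\mathbb F_2^N$, so the messages determine $\mathbf F$. Hence
$$
\sum_{i,a}\ell_{i,a}-\ell_{k,0}\ge NL.
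$$
Summing over $k$ gives $(N-1)R_{\mathbf 0}(\mathbf C)+NR_{\mathbf 1}(\mathbf C)\ge N^2$, where $\mathbf 0$ and $\mathbf 1$ are the two constant requests. ∎

## IV. Code Construction and Upper Bound on the Optimal Communication Rate

All codes in this section are local.

### A. Two Elementary Codes

**Uncached code.** Nothing is cached, and source $i$ sends $\alpha_iF_i$. Its normalized cost is $1$ if $\alpha_i\neq0$ and $0$ otherwise.

**Kakeya parity code.** Let $g:\mathbb F_q^d\to\mathbb F_q^d$ satisfy (3). Take $L=Nd$, and split each $F_i$ into segments $F_{i,1},\dots,F_{i,N}\in\mathbb F_q^d$.

- Source $h$ caches $Z_h=\sum_{i\ne h}g(F_{i,h})$, so $M=1/N$ suffices.
- For segment $h$, each source $i\ne h$ sends $g(F_{i,h})+\alpha_iF_{i,h}$, and source $h$ sends $\alpha_hF_{h,h}-Z_h$.
- The receiver adds the $N$ vectors for segment $h$. The $g$-terms cancel, leaving $\sum_i\alpha_iF_{i,h}$.

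The vector sent by source $i\neq h$ lies in $K_{\alpha_i}(g)$. The normalized cost of source $i$ is therefore at most $(1+(N-1)u)/N$ if $\alpha_i=0$, and at most $(1+(N-1)v)/N$ otherwise.

Three choices of $g$ are of interest.

1. For $q=2$, the map $g(x)=x$ has $(u,v)=(1,0)$. This gives the all-but-one parity code of [1], with its delivery rule for high-weight requests applied to every request.
2. The shifted version of $g=0$ on $\mathbb F_q$ is linear and has $u=v=1-1/q$.
3. For odd $q$, take $g(x)=x^2$ on $\mathbb F_q$. Then $x^2+ax=(x+a/2)^2-a^2/4$ has only $(q+1)/2$ values, whatever $a$ is. One cached sum of squares thus nearly halves the alphabet that every other source needs for that coordinate. This is the quadratic Kakeya construction of [6]–[8].

### B. The Concatenated Code and Its Optimality

As in PAP, we apply the parity code to a fraction $\lambda$ of the coordinates and the uncached code to the rest. Each source caches $\lambda L/N$ symbols. We add the costs of the two parts, approximating $\lambda$ from below by rationals and $(u,v)$ by pairs satisfying (3). This proves the following.

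**Theorem 4.** *For $(u,v)\in\mathcal K_q$, $0\le\lambda\le\min\{NM,1\}$, and every $B$,*
$$
R(\mathbb F_q,N,M,B)\le\lambda+\max\big\{(N-1)\lambda u,\ N(1-\lambda)+(N-1)\lambda v\big\}.
$$

**Corollary 1.** *Let $M\ge1/N$. Then*
$$
N(\kappa_q-M)\le R(\mathbb F_q,N,M,1)\le1+(N-1)\kappa_q.
$$
*If $\eta=M\ln(2B)\le1/8$, then*
$$
N(\kappa_q-2\eta^{1/3})\le R(\mathbb F_q,N,M,B)\le1+(N-1)\kappa_q.
$$
*In particular, (1) holds. The same statements hold for $R_{\rm lin}$ with $1-1/q$ in place of $\kappa_q$.*

*Proof.* For the upper bounds, take $\lambda=1$ and $u=v=\kappa_q$, or use the second map above for linear codes. The first lower bound is Theorem 1 with $n=N$.

For the second, take $n=\lceil NM\eta^{-1/3}\rceil$. Then $NM/n\le\eta^{1/3}$ and $n-1<N\eta^{2/3}/\ln(2B)<N/2$. It follows that $\epsilon_{n-1}^2\le(n-1)(\ln B)/N\le\eta^{2/3}$. ∎

**Corollary 2.** *Fix a prime $q$ and $0\le T\le1$. If $\log B=o(N)$, then*
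$$
\lim_{N\to\infty}\frac1NR(\mathbb F_q,N,T/N,B)=\rho_q(T).
$$

*Proof.* Combine Theorem 2 with Theorem 4 at $\lambda=T$. ∎

**Corollary 3.** *Equation (2) holds for all $N\ge2$ and $M\ge0$.*

*Proof.* The bound $R\ge N-N(N-1)M$ holds for all codes [1, Theorem 1 with $m=n=1$], and Theorem 3 gives the other lower bound. For achievability, use Theorem 4 with $(u,v)=(1,0)$ and $\lambda=\min\{NM,\ N/(2N-1)\}$. ∎

The constants in these results can be estimated closely.

**Proposition 1.** *For every $q$, we have $\kappa_q\ge1/2$ and*
$$
1-\frac1q\le(1-\kappa_q)\log_2q\le\log_2\Big(2-\frac1q\Big). \tag{5}
$$
*For $0\le T\le1$,*
$$
(1-\kappa_q)T\le1-\rho_q(T)\le\frac q{q-1}(1-\kappa_q)T. \tag{6}
$$
*Moreover, $\kappa_2=1/2$ and $\rho_2(T)=\max\{1-T,1/2\}$.*

*Proof.* Every $x$ lies in $K_1(g)-K_0(g)$. Hence $u+v\ge1$ on $\mathcal K_q$, and $\kappa_q\ge1/2$. The region $\mathcal K_2$ contains $(0,1)$ and $(1,0)$, so it is exactly $\{(u,v)\in[0,1]^2:u+v\ge1\}$. This gives the binary values.

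Every Kakeya set in $\mathbb F_q^d$ has at least $(q/(2-1/q))^d$ points [10, Theorem 11], which is the upper bound in (5).

For the lower bound, let $x$ be uniform on $\mathbb F_q$. The fiber of $x\mapsto x^2+ax$ through $x$ is $\{x,-a-x\}$, which has two elements unless $a=-2x$. Therefore
$$
\frac1q\sum_aH(x^2+ax)=1-\Big(1-\frac1q\Big)\log2.
$$
Now apply Lemma 1 with $y=x^2$ and $p=1/q$, and use (4).

The point $(\kappa_q,\kappa_q)$ gives the lower bound in (6). By (4) and $u\le1$, every point of $\mathcal K_q$ has $1-v\le\frac q{q-1}(1-\kappa_q)$, which gives the upper bound. ∎

## V. Numerical Results and Discussion

Table I shows the limiting saving $(1-R/N)\log_2q$ in the regime (1), in bits per source and per file symbol.

**Table I. Bits saved in the regime (1)**

| $q$ | Best linear code | Code from squares | Upper bound for all codes |
|---|---|---|---|
| 2 | 0.500 | 0.500 | 0.500 |
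| 3 | 0.528 | 0.667 | 0.737 |
| 4 | 0.500 | 0.750 | 0.807 |
| 5 | 0.464 | 0.800 | 0.848 |
| 16 | 0.250 | 0.938 | 0.954 |
| 256 | 0.031 | 0.996 | 0.997 |

Since $q-1>\log_2q$ for $q\ge3$, linear codes are strictly suboptimal in this regime over every nonbinary field. Their saving tends to zero as $q$ grows, while the optimal saving tends to one bit. The two ends of (5) differ by less than $0.28/q$.

For large primes, (5) and (6) show that a total cache of $T\le1$ files saves each source $(1+O(1/q))T$ bits per symbol.

The assumptions on the hints and on the field cannot simply be dropped.

**Proposition 2.**

*(a) If $n\ge2$ divides $N$, then $R(\mathbb F_q,N,3/n,q^n)\le N\big(\frac14+\frac3{4n}\big)$.*

*(b) If $q=2^b$ with $b\ge3$ and $T=1/b$, then $\limsup_N R(\mathbb F_q,N,T/N,1)/N\le1-T/2<\rho_q(T)$.*

*Proof.* See Appendix D. ∎

In (a), $M\log B=3$ and $R/N\to1/4$ as $n\to\infty$, whereas $\kappa_q\ge1/2$. So $1/M$ is the correct order of the hint length needed to beat the Kakeya rate. Part (b) shows that Corollary 2 does not extend to all prime powers.

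## VI. Conclusion

When the sources know little beyond their own coefficients and the caches are small but total at least one file, cache-aided linear computation is asymptotically equivalent to the Kakeya problem over $\mathbb F_q$. In that regime a cached parity is optimal to first order, and for $q\ge3$ it must be nonlinear. We also characterized the limiting tradeoff below one file of total cache over prime fields, and the exact local tradeoff over $\mathbb F_2$.

We have not determined the tradeoff below one file over extension fields, or the local tradeoff for $q\ge3$ when $M$ stays bounded away from zero. By (1), evaluating the limiting rate exactly is the same as finding the Kakeya exponent, a problem posed in [8].

## Appendix A. Proof of the Entropy Inequality

It suffices to treat each value of $U$ separately, so assume that $U$ is constant and $H(x)>0$.

Take independent copies $(x_s,y_s)$ of $(x,y)$ for $s\ne0$, and replace $(x,y)$ by $((sx_s)_s,(y_s)_s)$. This multiplies both sides of the inequality by $q-1$. It also makes $H(y+ax)$ the same for all $a\ne0$, which we assume from now on.

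Fix $0<\varepsilon<H(x)$, and let $(x^r,y^r)$ consist of $r$ independent copies of $(x,y)$. For large $r$, the asymptotic equipartition property gives sets $A_a$ with $|A_a|\le q^{r(H(y+ax)+\varepsilon)}$ such that the following both hold with probability at least $1/2$:

- $y^r+ax^r\in A_a$ for every $a$;
- the value taken by $x^r$ has probability at most $q^{-r(H(x)-\varepsilon)}$.

Put $d=\lfloor r(H(x)-\varepsilon)\rfloor-1$. There is then a set $D$ of $q^d$ vectors such that each $\xi\in D$ has a partner $y(\xi)$ with $y(\xi)+a\xi\in A_a$ for every $a$.

Under a uniformly random linear map $\pi$ into $\mathbb F_q^d$, the expected number of ordered pairs in $D$ with equal images is at most $2q^d$. By the Cauchy–Schwarz inequality, some $\pi$ has $|\pi D|\ge q^d/2$.

Let $k=\lfloor d\log_2q\rfloor+1$. A given point is missed by $k$ independent random translates of $\pi D$ with probability at most $2^{-k}<q^{-d}$. Hence $\pi D+C=\mathbb F_q^d$ for some set $C$ with $|C|\le k$.

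For each $z\in\mathbb F_q^d$, fix a representation $z=\pi\xi+c$ with $\xi\in D$ and $c\in C$, and set $g(z)=\pi y(\xi)$. Then $g(z)+az\in\pi A_a+aC$, so $|K_a(g)|\le k|A_a|$.

Let $r\to\infty$ and then $\varepsilon\to0$. The pair $\big(H(y)/H(x),\,H(y+x)/H(x)\big)$, with each entry truncated at $1$, lies in $\mathcal K_q$. The definition of $\kappa_q(p)$ now gives Lemma 1. ∎

## Appendix B. Proof of the General Converse

Fix a code. In this appendix and the next, entropies are taken over the files, with the request and all index sets held fixed. The symbol $\mathbb E$ averages over the request and the index sets.

Write $Z=(Z_1,\dots,Z_N)$, so $H(Z)\le NML$. For $A\subseteq[N]$, let $F_A,X_A,Z_A$ be the corresponding tuples, and let $Y_A=\sum_{i\in A}\alpha_iF_i$. The pair $(Z,F_{A^c})$ determines both $X_{A^c}$ and $Y_{A^c}$. Error-free decoding therefore gives
$$
Y_A\text{ is a function of }(X_A,Z,F_{A^c}). \tag{7}
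$$

Let $\Gamma_S=(\alpha_i,c_i(\alpha))_{i\in S}$ be what the sources in $S$ are told. A standard random-coordinate argument shows that $\Gamma_S$ says little about a typical coefficient outside $S$.

**Lemma 2.** *Let $\alpha$ have independent entries with law $\mu$. Fix $S$ with $|S|=s<N$, and let $j$ be uniform on $S^c$ and independent of $\alpha$. If $f$ takes values in $[0,f_{\max}]$, then*
$$
\Big|\mathbb E f(j,\Gamma_S,\alpha_j)-\mathbb E\sum_a\mu(a)f(j,\Gamma_S,a)\Big|\le f_{\max}\,\epsilon_s.
$$

*Proof.* Here mutual information is taken over $\alpha$ and measured in nats. By independence,
$$
\sum_{i\notin S}I(\alpha_i;\Gamma_S)\le I(\alpha_{S^c};\Gamma_S)=I\big(\alpha_{S^c};(c_i(\alpha))_{i\in S}\mid\alpha_S\big)\le s\ln B.
$$
By Pinsker's and Jensen's inequalities, the conditional law of $\alpha_j$ given $(j,\Gamma_S)$ has expected total variation distance at most $\epsilon_s$ from $\mu$. ∎

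*Proof of Theorem 1.* Choose $\alpha$ uniformly. Independently, choose a uniformly random sequence of distinct indices $j_1,\dots,j_n$, and let $\theta=\{j_1,\dots,j_n\}$. Then
$$
\sum_{i\in\theta}H(X_i)\ge I(F_\theta;X_\theta\mid Z,F_{\theta^c})\ge nL-NML-H(F_\theta\mid X_\theta,Z,F_{\theta^c}). \tag{8}
$$

Expand the last entropy by the chain rule in the order $j_n,\dots,j_1$. For the term with $j=j_t$, put
$$
S=\{j_1,\dots,j_{t-1}\},\qquad U=(X_S,Z,F_{(S\cup\{j\})^c}).
$$
That term is at most $H(F_j\mid U,X_j)$.

The message $X_j$ is a function of $(F_j,U)$. By (7), $Y_S+\alpha_jF_j$ is a function of $(X_j,U)$. Hence
$$
H(F_j\mid U,X_j)=H(F_j\mid U)-H(X_j\mid U)\le\Delta(\alpha_j),
$$
where
$$
\Delta(a)=H(F_j\mid U)-H(Y_S+aF_j\mid U).
$$
The same two facts show that $Y_S$ is a function of $(F_j,U)$, so $0\le\Delta(a)\le L$ for all $a$.

The joint law of $(F_j,Y_S,U)$, and hence the function $\Delta$, depends on the request only through $\Gamma_S$. This is where the restriction on the encoders is used. By Lemma 1 and (4),
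$$
\frac1q\sum_a\Delta(a)\le(1-\kappa_q)H(F_j\mid U)\le(1-\kappa_q)L. \tag{9}
$$
Since $|S|\le n-1$, Lemma 2 gives $\mathbb E\Delta(\alpha_j)\le(1-\kappa_q+\epsilon_{n-1})L$.

The expectation of the left side of (8) is at most $\frac nNR(\mathbf C)L$. Therefore
$$
\frac nNR(\mathbf C)\ge n-NM-n(1-\kappa_q+\epsilon_{n-1}),
$$
which is the stated bound.

Now suppose that the code is linear. Given $U$, the file $F_j$ is uniform on a coset of a subspace $\mathcal V$. Since $Y_S$ is determined by $(F_j,U)$ and all these variables are linear in $\mathbf F$, it equals $\Lambda F_j$ plus a function of $U$ for some linear map $\Lambda$. Thus
$$
\Delta(a)=\dim\big(\mathcal V\cap\ker(\Lambda+aI)\big).
$$
Eigenspaces for distinct eigenvalues are independent, so $\frac1q\sum_a\Delta(a)\le L/q$. Using this in place of (9) proves the bound for $R_{\rm lin}$. ∎

## Appendix C. Proof of the Small-Cache Converse

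The idea is to reveal a masked copy $W$ of one file $F_j$. The mask has conditional entropy at most about $TL$, so Lemma 1 is needed only for that much of the file. When $\alpha_j\neq0$, we show that $W$ reveals almost nothing about $F_j$ beyond what the messages already reveal.

By the minimax theorem,
$$
\rho_q(T)=\max_{0\le p\le1}\big((1-p)(1-T)+T\kappa_q(p)\big). \tag{10}
$$
Fix $p$ and a positive integer $m$. Put $n=m((q-1)m+1)$ and $\tau=nML$, where $M=T/N$ and $N\ge n$.

Let $\alpha$ have independent entries with law $\mu_p$. Independently of $\alpha$, choose uniformly an $n$-set $\theta\subseteq[N]$, an index $j\in\theta$, and disjoint $m$-subsets $S_1,\dots,S_{q-1}$ of $S=\theta\setminus\{j\}$. Define
$$
J=\{j\}\cup S_1\cup\dots\cup S_{q-1},\qquad W=F_j+Y_{J\setminus\{j\}},
$$
$$
\Omega=(X_\theta,Z_\theta,F_{\theta^c}),\qquad V=(X_S,Z,F_{\theta^c},W).
$$
Note that $H(Z)\le TL$ and $H(Z_\theta)\le\tau$.

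**Step 1: The files in $\theta$ are nearly independent given $\Omega$.** Let $\Omega'=(Z_\theta,F_{\theta^c})$. Then $H(F_\theta\mid\Omega')\ge nL-\tau$, and for $i\in\theta$ the message $X_i$ is a function of $(F_i,\Omega')$. Hence
$$
\begin{aligned}
\sum_{i\in\theta}H(F_i\mid\Omega)&\le\sum_{i\in\theta}\big(H(F_i\mid\Omega')-H(X_i\mid\Omega')\big)\\
&\le\tau+H(F_\theta\mid\Omega')-H(X_\theta\mid\Omega')=\tau+H(F_\theta\mid\Omega).
\end{aligned}
$$
The sum of marginal entropies minus the joint entropy does not increase when variables are merged, deleted, or separately processed. So, for disjoint $A_1,\dots,A_k\subseteq\theta$ and functions $G_t$ of $F_{A_t}$,
$$
\sum_tH(G_t\mid\Omega)\le H(G_1,\dots,G_k\mid\Omega)+\tau. \tag{11}
$$
Take $G_t=F_{A_t}$ and use subadditivity conditioned on $(Q,\Omega)$. For any random variable $Q$, this gives
$$
\sum_tI(F_{A_t};Q\mid\Omega)\le H(Q\mid\Omega)+\tau. \tag{12}
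$$

**Step 2: Partial sums have small entropy.** Let $A\subseteq\theta$. By (7), $H(Y_A\mid X_A,Z_\theta,F_{A^c})\le TL$. Also,
$$
I(Y_A;F_{A^c}\mid X_A,Z_\theta)\le I(F_A,Z_\theta;F_{A^c})\le\tau.
$$
Therefore
$$
H(Y_A\mid X_A,Z_\theta)\le TL+\tau. \tag{13}
$$
Taking $A=J\setminus\{j\}$ shows that $h:=H(F_j\mid V)$ is at most $TL+\tau$.

**Step 3: Revealing $W$ and $Z$ costs little when $\alpha_j\ne0$.** Put $e=I(F_j;W,Z\mid\Omega)$. Since $W$ is a function of $F_J$,
$$
e\le I(F_j;W\mid\Omega)+I(F_J;Z\mid\Omega).
$$
Given $(\alpha,\theta)$, the set $J$ is distributed as one block of a uniform partition of $\theta$ into $m$ equal blocks. By (12),
$$
\mathbb E\,I(F_J;Z\mid\Omega)\le\frac{TL+\tau}{m}.
$$

Suppose that $\alpha_j\ne0$. Because $q$ is prime, there is an integer $k\in[q-1]$ with $k\alpha_j=1$. Put $Q_t=Y_{S_t}+\alpha_jF_j$ for $t\le k$ and $Q_t=Y_{S_t}$ for $t>k$, so that $W=\sum_tQ_t$. Applying (11) to $F_j,Y_{S_1},\dots,Y_{S_{q-1}}$, we obtain
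$$
\begin{aligned}
I(F_j;W\mid\Omega)&\le H(Q_1,\dots,Q_{q-1}\mid\Omega)-H(Y_{S_1},\dots,Y_{S_{q-1}}\mid F_j,\Omega)\\
&\le\tau+\sum_{t}\big(H(Q_t\mid\Omega)-H(Y_{S_t}\mid\Omega)\big)\\
&\le\tau+\sum_{t}I(F_j;Y_{S_t\cup\{j\}}\mid\Omega).
\end{aligned}
$$
In the last step, the terms with $t>k$ vanish, and for $t\le k$ we used $H(Y_{S_t}\mid\Omega)\ge H(Q_t\mid F_j,\Omega)$.

Given $\alpha$, $\theta$, and $A=S_t\cup\{j\}$, the index $j$ is uniform on $A$. Apply (12) to the singletons of $A$ with $Q=Y_A$, and then use (13). Each summand in the last line then has unconditional expectation at most $(TL+2\tau)/(m+1)$. Altogether,
$$
\mathbb E\big[e\,\mathbf 1_{\{\alpha_j\ne0\}}\big]\le\frac{q(TL+2\tau)}m+\tau. \tag{14}
$$

**Step 4: Bounding the message.** The tuple $\Omega$ is a function of $(X_j,Z_\theta,F_{[N]\setminus\{j\}})$, so
$$
H(F_j\mid\Omega)\ge L-H(X_j)-\tau.
$$
The tuples $(\Omega,W,Z)$ and $(V,X_j)$ determine each other, and $X_j$ is a function of $(F_j,V)$. Hence
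$$
H(F_j\mid\Omega)-e=H(F_j\mid V,X_j)=h-H(X_j\mid V).
$$
Combining these gives $H(X_j)\ge L-h+H(X_j\mid V)-e-\tau$, which we use when $\alpha_j\ne0$. When $\alpha_j=0$, we use $H(X_j)\ge H(X_j\mid V)$.

By (7), $H(X_j\mid V)\ge H(Y_S+\alpha_jF_j\mid V)$. In both cases, therefore,
$$
H(X_j)\ge f(\alpha_j)-e\,\mathbf 1_{\{\alpha_j\ne0\}}-\tau, \tag{15}
$$
where
$$
f(a)=(L-h)\mathbf 1_{\{a\ne0\}}+H(Y_S+aF_j\mid V).
$$
The function $f$ takes values in $[0,2L]$ and depends on the request only through $\Gamma_S$.

Since $(0,1)\in\mathcal K_q$, we have $0\le\kappa_q(p)\le1-p$. Lemma 1 and Step 2 then give
$$
\sum_a\mu_p(a)f(a)\ge(1-p)(L-h)+\kappa_q(p)h\ge\big((1-p)(1-T)+T\kappa_q(p)\big)L-\tau.
$$
Take expectations in (15), and apply Lemma 2, (14), and $\mathbb EH(X_j)\le R(\mathbf C)L/N$. The result is
$$
\frac{R(\mathbf C)}N\ge(1-p)(1-T)+T\kappa_q(p)-2\epsilon_{n-1}-\frac{q(T+2nM)}m-3nM.
$$
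This bound does not involve $L$. For fixed $m$, both $nM$ and $\epsilon_{n-1}$ tend to zero as $N\to\infty$. Letting $m\to\infty$ afterwards and using (10) proves Theorem 2. ∎

## Appendix D. Codes Outside the Assumptions

*Proof of Proposition 2(a).* Divide the sources into groups of size $n$, and give each source the coefficient vector $\gamma\in\mathbb F_q^n$ of its group. In each group we use the coding pattern of [2], [3], with one virtual user for each possible $\gamma$.

Put $Q=q^n$ and $t=\lfloor Q/4\rfloor$. Index the coordinates of a file segment by the $t$-subsets $\mathcal A$ of $\mathbb F_q^n$. Let $x_{\mathcal A}$ be the column of the group's $n$ symbols at coordinate $\mathcal A$.

For each $(t+1)$-subset $\mathcal S$, one designated source caches $\sum_{\beta\in\mathcal S}\beta\,x_{\mathcal S\setminus\{\beta\}}$. This takes $(Q-t)/(t+1)\le3$ symbols per coordinate. Rotating the designated source over $n$ segments gives $M\le3/n$.

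On request $\gamma$, every source sends its symbols at the coordinates $\mathcal A\ni\gamma$. The designated source also sends the cached sums with $\mathcal S\ni\gamma$. If $\gamma\notin\mathcal A$, every term of the sum for $\mathcal S=\mathcal A\cup\{\gamma\}$ other than $\gamma x_{\mathcal A}$ is known to the receiver, so $\gamma x_{\mathcal A}$ can be decoded.

The cost per group is $nt/Q+1-t/Q\le1+(n-1)/4$. Multiplying by $N/n$ gives the claim. ∎

*Proof of Proposition 2(b).* Let $\mathrm{Tr}:\mathbb F_q\to\mathbb F_2$ be the trace. Use the Kakeya parity code with $d=q$ and $g(x)_s=s\,\mathrm{Tr}(x_s)$ for $s\in\mathbb F_q$.

The image of $g$ is an additive group of size at most $2^q$. The cache thus needs only $M=1/(bN)$, and we may take $u=1/b$.

For $a\ne0$, the additive map $x\mapsto s\,\mathrm{Tr}(x)+ax$ has a kernel of size two exactly when $\mathrm{Tr}(s/a)=1$. This holds for half of the values of $s$, so $v=1-1/(2b)\ge u$. The rate is therefore at most $1+(N-1)(1-T/2)$.

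On the other hand, (5) gives $1-\kappa_q\le1/b\le1/3$. By (6), $\rho_q(T)\ge1-\frac8{21}T>1-T/2$. ∎
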